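# The time exponent of optimal labelling on images with weak constant noise

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Dynamic programming finds an optimal labelling of an N×N image in time 2^{O(N)}. We ask whether noise in the data permits anything essentially faster, even for an algorithm that may answer "I do not know". Fix a symmetric rational quality function for neighbouring pixels. Either a reordering of the labels makes the problem monotonous, and hence polynomial, or the following holds under the randomised exponential time hypothesis. For independent, identically distributed sub-Gaussian noise below a constant level, and for every δ > 0, no algorithm of running time 2^{O(N^{1−δ})} finds an optimal labelling with inverse polynomial probability for every clean image. The clean data are chosen in the worst way and have magnitude O(log N). Segmentation into three or more segments belongs to the second case. The proof stores a formula with n clauses in an image of side n^{1+δ} so that the noise does not destroy it.

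## 1. FORMULATION OF THE NOISY LABELLING PROBLEM

Let T be the N×N square of pixels with the usual four neighbours, K a fixed finite set of labels, and g : K×K → ℚ a fixed symmetric function. A *clean image* is an array of rational numbers q_t(k), t ∈ T, k ∈ K.

A *noise of level σ* is an array of independent, identically distributed rational random numbers ξ_t(k), samplable in polynomial time, with Pr(|ξ| > x) ≤ 2exp(−x²/σ²). A Gaussian of variance σ²/2, rounded towards zero, is an example. An algorithm receives q + ξ and has to maximise the quality

$$G(\bar k)=\sum_{tt'}g(k(t),k(t'))+\sum_{t}\big[q_t(k(t))+\xi_t(k(t))\big].$$

For ordered pairs P = (k₁,k₂) and P′ = (k₁′,k₂′) of distinct labels put

$$\kappa(P,P')=g(k_1,k_1')+g(k_2,k_2')-g(k_1,k_2')-g(k_2,k_1').$$

Colour the pixels as a chessboard. Call g *reorderable* if K has two linear orders, a black and a white one, such that κ(P,P′) ≥ 0 whenever P increases in the first and P′ in the second. The problem is then monotonous in the sense of Schlesinger and Flach and is solved in polynomial time for all data [1, 2].

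The *randomised exponential time hypothesis* states that no bounded-error algorithm decides the satisfiability of 3-CNF formulas with n clauses in time 2^{o(n)} [3].

**Theorem 1.** Let g be not reorderable, and assume the randomised exponential time hypothesis. There is σ₀ > 0, depending only on g, such that the following holds for every noise of level σ₀ and all δ, A > 0. No randomised algorithm of running time 2^{O(N^{1−δ})} finds an optimal labelling with probability at least N^{−A} for all large N and all clean images with data of magnitude O(log N).

The probability is taken over the noise and the coins of the algorithm. In particular, an algorithm of this running time that never errs must answer "I do not know" with probability above 1 − N^{−A} for some clean images of arbitrarily large size. Theorem 1 follows from an unconditional statement.

**Theorem 2.** Let g be not reorderable. There is σ₀ > 0 such that the following holds for all δ, A > 0 and all large n. A 3-CNF formula with n clauses can be converted in randomised polynomial time into a clean image of side N ≤ n^{1+δ}, with data of magnitude O(log N). Let the formula be satisfiable, and let an independent noise of level σ₀ be added. Then, with probability at least 1 − N^{−A}, a satisfying assignment can be computed in time 2^{n^δ} from any optimal labelling, the noise and the coins of the conversion.

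Without noise, the boundary between easy and NP-hard functions g is well understood [2, 4]. Earlier work on noisy data falls into two groups.

The first group treats noise algorithmically. The general hardness criterion of smoothed analysis [5] concerns noise that shrinks polynomially with the size of the problem. Good approximate solutions are found when the noise dominates the interaction [6] or the clean problem is stable [7].

The second group concerns the Imry–Ma phenomenon: in the plane, arbitrarily weak noise destroys the influence of the boundary on averages of the labels [8, 9]. In the random-field Ising model this influence decays exponentially [10]. For a reduction the difficulty is that an ordinary wire of pixels breaks when it is long, and making it thicker does not help. A hierarchical planar model that withstands perturbations small compared with the temperature is constructed in [11]. Optimal labelling corresponds to zero temperature.

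Theorem 1 needs more than wires that survive. A polynomial enlargement of the image would give only a bound 2^{N^c} with some c > 0. The exponent 1 requires almost N bits to be carried reliably across an image of side N.

Several known ideas enter the proof:

- hierarchical simulation at a high rate [12, 13];
- masking of wires and multiplications [14, 15], and pairs of codes with large distance and dual distance [16];
- variance bounds from high Fourier degree [17];
- verification of a circuit by packed polynomial sharing [18];
- selection from a random list at a price logarithmic in the index [19].

## 2. DESCRIPTION OF THE APPROACH

### 2.1. Definition of machines

The points of ℤ² are called *cells*. Each cell has four edges. A *command* for a cell is a subset of its edges, the scope, with a relation on the bits of these edges.

- A *hard* command is a non-empty affine relation over GF(2), or the AND relation on three edges.
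- A *link* is the relation x = x′ or x ≠ x′ on the west and east edges.

A *program* gives commands to the cells of a square so that every edge belongs to the scopes of both its cells or of neither.

Put W = 10⁴. A *machine* M consists of a number w ∈ [1/2, 2] and the following random objects:

- for each edge e, a finite set Y_e ⊇ {0,1} of states, where states other than 0 and 1 are read as the bit 0;
- for each cell c and command π, a real table E_{c,π} on the states of the scope;
- for each cell c, an error ε_c ≥ 0.

Three conditions are imposed.

**(M1)** Each entry of E_{c,π} is within ε_c of an *ideal cost*. This cost is 0 if the bits read satisfy π, w if they violate a link, and a number in [W, 400W] if they violate a hard command.

**(M2)** If an edge of c has Y_e ≠ {0,1}, then ε_c ≥ 1.

**(M3)** The law of M is translation invariant. The objects belonging to two sets of cells at ℓ∞-distance more than 2 are independent.

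Write ‖M‖_α = (𝔼ε_c^α)^{1/α}. The *energy* of an assignment of states is the sum of the tables selected by the program. Its minimisers are *ground states*. Constants are added to tables freely.

We say that M *simulates* M′ with dilation D if two conditions hold. First, M′ is a function of M and of independent coins. Second, using only these coins, every program of side n for M′ is converted into a program of side Dn for M whose ground states determine ground states of the former.

### 2.2. Images as machines

For the moment let the clean data take the value −∞.

**Theorem 3.** Let g be not reorderable. The noise determines a machine M₀ with w = 1, all Y_e = {0,1}, and ‖M₀‖_α ≤ C_g‖ξ‖_α for all α ≥ 1. Every program of side n is converted into a clean image of side O(n), with data in a fixed finite subset of ℚ ∪ {−∞}, whose optimal labellings determine ground states.

*Proof.* Join two ordered pairs of labels if κ is positive on them. We claim that a walk of even length leads from some pair to its reverse (compare [2, 4]).

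Take a black and a white copy of the set of pairs, with the joins running between the copies. If the claim fails, reversal maps each connected component to a different one. Choose one component from each such couple. This orients every pair in each copy. We have κ(P,P′) ≥ 0 for chosen black P and chosen white P′, since otherwise P is joined to the reverse of P′.

Order the labels by the sum of g(k₂,·) − g(k₁,·) over the chosen black pairs (k₁,k₂). If a chosen white pair P′ decreases in this order, the numbers κ(P,P′) are non-negative with a non-positive sum, so they vanish. The white orientation can therefore be replaced by this order. Doing the same for the black orientation shows that g is reorderable. This proves the claim. Let P₀, P₁, … be the walk.

Using −∞, allow each pixel either one label or an ordered pair of labels, read as a bit. Interactions with one-label pixels are cancelled by q. Two neighbours with joined pairs contribute κxx′ plus an affine function. By changing q we can turn this into −κ(x−x′)²/2 or −κx(1−x′). Thus P₀ on black pixels and P₁ on white pixels copy a bit along a tree, and the whole walk, laid along a path, negates it.

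A white pixel v between black pixels x and x′, with quality

−κv(1−x) − κv(1−x′) + λv, 0 < λ ≤ κ,

yields λxx′ after maximisation over v. With a negation we also obtain −λxx′. Hence every quadratic polynomial in bits with a planar graph of monomials can be realised, after multiplication by a factor so small that breaking a copy never pays.

The non-negative polynomials (x−y)², (x+y−1)², xy − 2(x+y)z + 3z and (x+y+z−2v)² have planar graphs. Their zeros define equality, NOT, AND and XOR. A crossing with ends x, y, x′, y′ is given by the three relations x⊕y = y⊕x′ = x′⊕y′ = u around a central bit u. So any circuit can be imposed with a large penalty, and its output can be charged 1 or W.

In this way each of the finitely many commands is realised in a square tile of one common size, with one common factor. The bits of the scope are black pixels at the midpoints of the sides, shared with the adjacent tiles. The other pixels of the sides have one label.

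Let E_{c,π} be the best noisy quality of the tile for given scope bits, with the sign changed and the factor removed. The noise of a shared pixel is counted in its left or lower tile. Then ε_c can be taken proportional to the sum of |ξ_t(k)| over the tile. ■

### 2.3. The two transformations

Section 3 reduces the errors from a small constant to a small negative power of n, at a dilation that is a small power of n. Errors of this size can still accumulate far beyond the cost of a violation. Section 4 prevents their accumulation, again at a small loss in size.

We use two moment inequalities for independent variables and α ≥ 2 [20]:

$$\Big\|\sum X_i\Big\|_\alpha\le C_\alpha\Big(\sum\|X_i\|_\alpha^2\Big)^{1/2}\quad\text{if }\mathbb EX_i=0,\tag{1}$$

$$\mathbb E\Big(\sum X_i\Big)^\alpha\le C_\alpha\Big[\sum\mathbb EX_i^\alpha+\Big(\sum\mathbb EX_i\Big)^\alpha\Big]\quad\text{if }X_i\ge0.\tag{2}$$

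They apply to sums over cells after the cells are split into nine classes modulo 3.

## 3. TRANSFORMATION OF A NOISY MACHINE INTO A PRECISE ONE

**Theorem 4.** There is an absolute constant a with the following property. For every α ≥ 4 and every sufficiently large b divisible by 40W there is ε₀ > 0 such that a machine M with ε = ‖M‖_α ≤ ε₀ and w ∈ [0.6, 1.9] simulates, with dilation at most b^a, a machine M′ with

‖M′‖_α ≤ b^{−1/4}ε, |w′ − w| ≤ 2ε, ‖M′‖_β ≤ b^a(1 + ‖M‖_β) for all β ≥ 1.

The proof occupies Sections 3.1–3.4.

### 3.1. Units and bundles

Costs in this subsection are ideal costs. About a violated link we use only that it costs between 1/2 and 2.

A *wire* is a path of cells with equality commands. Two wires cross in a cell whose affine command consists of two equalities. A *cloud* with r outlets is an r×r grid of equalities with a wire leading out of each column. If nothing in it is violated, it holds one bit. A *checker* is a cell with a hard command and wires leading out of it. Clouds and checkers are called *units*. Every outgoing wire ends in a link to another unit.

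Suppose that v nodes or wires of a unit contain violated cells. Then the unit can be repaired while at most 4v of its ends change. This is clear for a checker, and for a cloud with v ≥ r. In a cloud with v < r some row is intact, and every intact column with its outlet agrees with this row.

A cell lies on at most two wires. Repairing all units therefore saves at least W, and costs at most 16, per violated hard cell. We call this *cleaning*. It also works in a region whose boundary cuts wires of equality checkers at fixed values: a cut wire is repaired to its boundary value.

A *relation of weight r* among at most four clouds consists of r checkers of that relation, each linked to each cloud. If the clouds violate it, it costs at least r/2. It can be set to cost at most 8r, and at most 2r for an equality of two clouds.

Choose binary linear codes C₀ ⊂ C₁ of length b and dimensions b/2 and b/2 + 1 such that C₁ and C₀^⊥ have distance at least b/10. A random choice works, since there are at most 2^{0.47b} words of smaller weight. Let ζ be the linear form on C₁ with kernel C₀.

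A *bundle* joins two clouds y and y′. At the end y it has clouds x₁, …, x_b and auxiliary clouds for partial sums. Affine relations of weight b among them state that x ∈ C₁ and ζ(x) = y. The other end is built in the same way. Each x_i is linked to x_i′ through a *long wire*.

When all units are intact, a bundle has these properties:

- If y = y′, it can be set to cost 0.
- If y ≠ y′, it costs at least b/20, and it can be set to cost at most 2b.

### 3.2. Blocks

Let m be a sufficiently large fixed power of b. Take a multigraph on m vertices, of degree bounded by an absolute constant, in which at least 250|U| edges leave each set U of at most m/2 vertices [21].

The *block* of a command π has clouds y_{s,i} and z_{s,i} for each side s in the scope and each i ≤ m. A bundle joins y_{s,i} to z_{s,i}. For each s, bundles join the clouds y_{s,i} along the edges of the multigraph. The clouds z_{s,i} with a given i form the i-th *gate*, which is completed as follows.

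- For affine π, impose π with weight b.
- For z₃ = z₁z₂, toss two coins r, r′, independently for each i. Add the clouds z₁′ = z₁ + r, z₂′ = z₂ + r′ and z₃′ = z₃ + r′z₁ + rz₂ + rr′, and impose z₃′ = z₁′z₂′. All four relations have weight b.
- For a link, join the two clouds by b/(40W) links of the same kind. Call these links *designated*.

Put J = mb/(40W). When two blocks touch along a side, their i-th clouds y on that side are joined by an equality of weight 5b. Each of its checkers has one link in each block. The 5bm edges at which these checkers cross the side form a *cut*.

**Layout.** A block can be drawn in a square of side L = Θ(mb) so that only m·b^{O(1)} of its used edges lie outside the long wires.

To see this, call a gate or a cloud y_{s,i}, together with the attached ends of bundles, a module. It fits into a square of side H = b^{O(1)} and has O(b) outgoing wires. Give the module of y_{s,i} the i-th group of 5b consecutive lines perpendicular to the side s, and place it on them at depth 2H(i mod H). Treat the gates like the modules of one fixed side.

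The outgoing wires of a module run along its lines, O(1) to a line. Each long wire also receives a private row and a private column, which connect the lines of its two modules. Every point now meets O(1) wires and modules, and a constant magnification leaves only pairwise crossings. We make the links horizontal and the neighbours of AND cells plain wire cells. The drawing does not depend on the coins r, r′.

Choose m so large that at most m² used edges are not long.

**Pads.** Give each edge an independent uniform bit p_e, except that the edges of AND cells receive p_e = 0. Translate every command by these bits. The *true value* of an edge is the bit read from it plus p_e. The descriptions above refer to true values.

### 3.3. Definition of the new machine

Divide the plane into squares of side L. Put the block of a cell c of the new program in the square with index 6c. For each used edge, fill the five intermediate squares with a *chain* of blocks of the hard command "two opposite sides are equal".

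For a cell of M, let ε̃_c be the least error with which (M1) and (M2) hold at c when constants may be added to the tables and w is replaced by the interval [1/2, 2]. Then ε̃_c ≤ ε_c, and ε̃_c can be computed from the tables.

In a chain consider the pair of blocks 1, 2 and the pair of blocks 4, 5. Call a pair *calm* if the sum of ε̃_c over it is at most 1/100.

**In every ground state, the cut inside a calm pair has all its true values equal.** Indeed, no change inside the pair can lower the ideal cost by more than 1/50. By cleaning, all its units are intact.

Consider the m clouds y on one side of the cut, and suppose that a minority U differs from the others. Flip U and reset its bundles and relations. The multigraph bundles save at least 250|U|b/20. The gate bundles and the equalities across the cut lose at most (2b + 10b)|U|. So U is empty.

If the two sides differ, flipping one of them saves at least 5bm/2 and loses at most 2bm. Thus they agree, and the checkers between them agree with both.

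Select the cut of the first calm pair of the chain, and let Y′_e consist of its two constant vectors of true values, named 0 and 1. If neither pair is calm, call e *bad*. In that case select the cut of the first pair and include all its state vectors in Y′_e. These choices do not depend on the program.

The selected cuts divide the construction into *pieces*, one for each new cell. Let E′_{c,π} be the least energy of the piece for given states of its cuts, divided by J. Pieces share only their cuts. Hence ground states of the construction give ground states for E′.

The objects of c depend only on the 21 squares of its block and its four chains. Thus (M3) holds. The dilation is 6L.

### 3.4. Errors of the new machine

Let the cuts of a piece hold the bits z. Its least ideal cost is

$$0\ \text{ if }z\text{ satisfies }\pi;\qquad Jw\ \text{ for a violated link};\qquad\text{in }[2WJ,\,320WJ]\ \text{ otherwise}.\tag{3}$$

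For the upper bounds, violate only the designated links, or one relation in each gate. For the lower bounds, clean the piece. If z violates π, then for each i the clouds with index i violate a relation, a bundle or the designated links. The first two possibilities cost at least b/20.

The same argument gives more in the first two cases of (3). An assignment whose ideal cost exceeds the minimum by less than 1/2 violates nothing, apart from the designated links in the second case.

Let Σ be the sum of ε_c over the 21 squares. We distinguish three events.

**Case 1: Σ ≤ 1/100.** All states are bits, and the first pair of each chain is selected. Let z satisfy π or violate a link. By the preceding remark, the energy is minimised over true values in a coset x_z + Γ. The group Γ does not depend on z. It is generated by adding a word of C₀ to both ends of one bundle, with the induced changes in its wires, auxiliary clouds and checkers.

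For an affine or link cell and a state y of its edges, let φ_c(y) be the entry at y of the table of that translate of its command which y satisfies. Then |φ_c| ≤ ε_c, and φ_c does not depend on the pads. Let Φ be the sum of φ_c over the piece, leaving out the AND cells and their neighbours. Put V(p) = min_{γ∈Γ} Φ(p + γ). Then

$$J E'(z)=V(p+x_z)+R_z+[z\text{ violates a link}]\sum_{c\ \text{designated}}D_c.\tag{4}$$

Here R_z is the contribution of the omitted cells. The number D_c is the difference between the entries of the violated and the satisfied link command at the state of c. Neither depends on γ.

Fix z₀ satisfying π and subtract E′(z₀) from the table. We estimate the three terms of (4). They are defined outside Case 1 as well, so all norms below are unconditional.

*The first term.* Condition on M and on the coins r, r′. Let Δ(p) = V(p + x_z) − V(p + x_{z₀}) and x = x_z + x_{z₀}. The function Δ is Γ-invariant and satisfies Δ(p + x) = −Δ(p). The same holds for ψ = sign(Δ)|Δ|^{α/2}. Thus the Fourier coefficients of ψ are supported on sets S of edges that are orthogonal to Γ but not to x.

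Put λ_e = 10/b on the long edges and λ_e = 1 on the others. Every such S has λ(S) ≥ 1. Indeed, suppose that S contains only long edges. Its parities on the wires of each bundle form a word of C₀^⊥. One of these words is non-zero, since S is not orthogonal to x. So S meets at least b/10 wires.

Also Σ_e λ_e = O(m² + L²/b) = O(m²b).

Changing p_e changes Δ by at most d_e = 4(ε_c + ε_{c′}), where c and c′ are the cells of e. Write p^e for p with this bit changed. Parseval's identity gives

$$\mathbb E|\Delta|^\alpha=\mathbb E\psi^2\le\frac14\sum_e\lambda_e\,\mathbb E\big(\psi(p)-\psi(p^e)\big)^2\le\alpha^2\Big(\sum_e\lambda_ed_e^2\Big)\mathbb E|\Delta|^{\alpha-2}.$$

By Hölder's inequality the conditional α-norm of Δ is at most α(Σλ_e d_e²)^{1/2}. Averaging over M with Minkowski's inequality gives ‖Δ‖_α ≤ C_α m√b·ε.

*The second term.* For every z satisfying AND, the pair (z₁′, z₂′) of a gate is uniform. Given M, the difference R_z − R_{z₀} is therefore a sum of m independent terms of mean zero. Each is bounded by twice the errors of 4b cells. By (1) and Minkowski's inequality, its norm is at most C_α b√m·ε.

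*The third term.* The state of a designated link is uniform because of the pads. By (M3), the number w′ = 𝔼D_c does not depend on c or z. Since |D_c − w| ≤ 2ε_c, we have |w′ − w| ≤ 2ε. By (1), the sum of the D_c − w′ has norm at most C_α√J·ε.

By (3), the entries that violate a hard command lie in [W, 400W]. After division by J, Case 1 contributes at most C_α ε/√b to ‖M′‖_α.

**Case 2: Σ > 1/100, and none of the four edges is bad.** By (3), the error is at most Σ/J + 2ε.

Let Σ* be the sum of those ε_c that exceed 1/(4200L²). In this case Σ ≤ 2Σ*. Each term of Σ* has mean O_{b,α}(ε^α). Hence (2) gives 𝔼(Σ*)^α ≤ C_α L²ε^α for small ε.

The case itself has probability O_{b,α}(ε^α). As J = Θ(L) and α ≥ 4, its contribution is at most C_α ε/√L + O_{b,α}(ε²).

**Case 3: some edge is bad.** Take 400W plus the largest absolute entry of the tables as the error. This is O(L² + Σ), and it ensures (M2).

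The two pairs of a chain are independent. Each fails to be calm with probability O_{b,α}(ε^α). Every ε_c is independent of at least one of the two pairs. Thus the α-th moment of the error on this event is O_{b,α}(ε^{2α}).

Altogether ‖M′‖_α ≤ C_α ε/√b + O_{b,α}(ε²). Choose b large and then ε₀ small. In all three cases the error is O(L² + Σ), which gives the bound on ‖M′‖_β. Theorem 4 is proved. ■

### 3.5. Iteration

**Theorem 5.** Let g be not reorderable. There are σ₀ > 0 and γ ∈ (0,1) such that the following holds for noise of level σ₀, every α and all sufficiently large ℓ. The machine M₀ simulates, with dilation at most ℓ, a machine M with ‖M‖_α ≤ C_α ℓ^{−γ}.

*Proof.* Choose σ₀ so that Theorem 4 applies to M₀ with α = 4. All norms of M₀ are bounded in terms of σ₀.

Suppose that Theorem 4 applies with an exponent α. After i applications, the α-norm is O(b^{−i/4}) and the 2α-norm is O(b^{ai}). Put λ = 1/(8a + 2) and α′ = α/(1 − λ/2). By Hölder's inequality the α′-norm is O(b^{−i/8}).

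After a bounded number of steps, Theorem 4 therefore applies with the exponent α′ and a new b. As λ is absolute, finitely many such stages reach any prescribed exponent.

Start the s-th stage only when the relevant norm is below 2^{−s}/200; for the first stage, decrease σ₀. Then w changes by less than 0.1 in total. Continue the last stage for as many steps as the bound b^a on the dilation permits. This gives γ = 1/(4a). ■

The state sets of these machines have size 2^{O(ℓ)}. Given the noise and the coins, each table and each selected cut can be computed by exhaustive search in time 2^{O(ℓ²)}·poly(N).

## 4. LONG WORDS ON A PRECISE MACHINE

**Theorem 6.** Fix γ′ ∈ (0, 1/10], and let d be a power of two between n^{γ′} and 2n^{γ′}. For large n, a 3-CNF formula with n clauses can be converted in randomised polynomial time into a program of side at most n·d^{1+o(1)} with the following property. Let the formula be satisfiable, and fix any realisation of a machine with ε_c ≤ d^{−30} throughout the square. With probability at least 1 − 2^{−d}, every ground state carries a satisfying assignment on prescribed edges.

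Throughout the proof the machine is fixed. By (M2), all its states in the square are bits.

### 4.1. Word programs

For a sufficiently large constant C put

B₀ = d³, B_{j+1} = ⌊dB_j/(log n)^C⌋, P_j = (d/8)^j.

Only a bounded number of levels j occur, so B_j = d^{j+3−o(1)}.

A *command of level j* is a Boolean circuit with at most B_j inputs and gates. Its inputs consist of four port words, possibly empty, and private bits. One output signals acceptance, and at most P_j other outputs are *priced*. A *state* z is an accepted input, and price(z) is the number of priced outputs equal to 1.

A program of level j is a square of cells with such commands, in which adjacent ports have equal lengths. When each cell is given a state, a *mismatch* is an edge whose two port words differ.

A cell of level 0 is realised by drawing its circuit in a square of O(B₀)×O(B₀) machine cells. Acceptance is imposed by a hard command, and each priced output is linked to a constant 0. A cell of level j + 1 will be realised by a block of cells of level j.

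For a cell c of any level, let Q_c(z) be the least energy of its machine cells over assignments that represent z and violate no hard command.

### 4.2. Verification of a circuit in a block

We distribute a command of level j + 1 among 16d *parties*, following the method of [18]. Write B = B_{j+1}. The parties are indexed by the field F = GF(16d). Let F₀ be an additive subgroup of order d.

**The table.** Express the circuit by NAND gates. Make a table with d columns, indexed by F₀, and O(B/d) rows. It has a slot for each input and three slots for each gate, the latter in one column of three matching rows. Further rows are reserved for the ports, padded by zeros in a standard format, and at most P_j rows for the priced outputs. Unused slots hold constants.

The table must have Boolean entries, satisfy the gates, and contain the prescribed constants, including acceptance. It must also be invariant under a permutation that cycles the slots of each wire.

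Every permutation of 2^r positions is a product of 2r − 1 layers, each of which swaps some pairs of positions differing in one fixed bit of the index [22]. Append the intermediate tables of such a product.

We obtain R = O(B log B/d) rows and O(R) equations between rows. Each equation has degree at most two and involves O(1) rows, which are unknown rows, known rows, or unknown rows with the columns shifted by an element of F₀. For example, a layer is described by x″ = x + s(x + x′) with a known row s. At most one shift occurs in an equation. The solutions correspond bijectively to the states z.

**The parties.** Extend every row to a polynomial of degree less than d. Party x ∈ F holds the values of the unknown polynomials at x. It receives the shifted values from the parties that hold them, and it evaluates every equation.

Two lists of words indexed by F must now be tested:

- the rows must be polynomials of degree less than d;
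- the evaluated equations must be polynomials of degree less than 2d that vanish on F₀.

Both conditions are linear. Split each list into groups of d words v₁, …, v_d. For each group, party x sends Σ_i y^{i−1}v_i(x) to party y. Party y tests the word formed by the received values.

Suppose that fewer than d parties are spoiled, and that the others perform their tests successfully and communicate correctly. By Vandermonde inversion, each v_i agrees on the unspoiled parties with a word satisfying its condition. In particular the rows determine polynomials.

An equation evaluated on these polynomials agrees at more than 14d points with a polynomial of degree less than 2d that vanishes on F₀. The two therefore coincide. Hence **the unspoiled parties hold exactly the values belonging to some state z**. If no party is spoiled, all values and messages are determined by z.

Polynomial multiplication, multipoint evaluation and interpolation have circuits of quasi-linear size [23]. Each party thus has messages of total length, and a circuit of size, (B/d)·polylog n.

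**The block.** Take a 16d×16d array of cells of level j, with the parties on the diagonal. A message from x to y runs along row x and then along column y. The other cells of the array only route messages.

Add a *frame* cell at both ends of each row and each column. For a non-empty port, party x sends its values on the port rows to its frame cell on that side, which presents them to the adjacent block. The parties in F₀ price their entries in the priced rows.

This completes the construction for j < 8. Up to level 8 a cell contains at most d^{22+o(1)} machine cells, so

$$|Q_c(z)-w\cdot\mathrm{price}(z)|\le d^{-7}.\tag{5}$$

### 4.3. Seeds

On higher levels the errors of the routing cells would add up in proportion to the area. We let the minimisation choose a mask for the messages, and we charge it for this choice.

Let j ≥ 8, S = ⌊B/d²⌋ and τ_j = 100^j d^{−7}. A *seed* is an integer u with 0 ≤ u < 2^S, also viewed as an element of GF(2^S). Let |u| be its number of binary digits, with |0| = 0.

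One party outside F₀ holds u. It sets ⌈τ_j|u|⌉ priced outputs to 1, which is allowed because τ_jS = d^{j−5+o(1)}. It also computes h = a₀u + b₀, where a₀ ≠ 0 and b₀ are uniform random constants. The word h is carried by every internal edge of the block, and every cell checks that its copies of h agree.

Pad each message, including those to the frame, to a multiple of S bits. Add a·h + b to each piece of S bits, with fresh uniform constants a, b. The receiver removes the mask.

All these constants are called *keys*. They occur only in the commands of the parties and the frame, that is, in at most 80d cells. Every cell of every level has independent keys. If C is large, all commands of the block have size at most B_j.

Put f_j = (81d)^{j−8} and θ_j = τ_j/4.

**Claim.** For j ≥ 8 and each command there is a random number μ_c, the same for all states, such that D_c(z) = Q_c(z) − μ_c − w·price(z) satisfies

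$$\mathbb E\exp\big(|D_c(z)|/\theta_j\big)\le\exp(f_j/\theta_j)\quad\text{for each state }z.\tag{6}$$

The expectation is over the keys inside c. By Jensen's inequality, (6) remains true when θ_j is increased.

*Proof.* For j = 8 use (5) with μ_c = 0. Assume (6) at level j and consider a block.

Let Y denote h together with all masked messages. Any value of Y determines the states of the routing cells. Let Φ(Y) be the sum of their numbers D_c. The function Φ is independent of the keys of the block.

Fix z, and let Y_u be the value of Y for the seed u. Each Y_u is uniform. For u ≠ u′, the pair (Y_u, Y_{u′}) is uniform among the pairs with different words h.

Put θ = wτ_j/ln 2. Then 2θ_j ≤ θ and 4θ ≤ θ_{j+1}. Write ⟨·⟩ for the average over uniform Y, and define

ν = −θ ln⟨e^{−Φ/θ}⟩, ρ = e^{−(Φ−ν)/θ}.

Thus ⟨ρ⟩ = 1. Take ν + Σμ_c as the number μ of the block. Its deviation is then

$$D(z)=\min_u\big[Z_u+\Xi_u\big],\qquad Z_u=\Phi(Y_u)-\nu+w\lceil\tau_j|u|\rceil,$$

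where Ξ_u is the sum of the D_c over the parties and the frame. Given Φ and the keys of the block, the terms of this sum are independent. So for every θ′ ≥ θ_j the conditional expectation satisfies

$$\mathbb E\exp(|\Xi_u|/\theta')\le\exp(80df_j/\theta').\tag{7}$$

*Lower tail.* We have 𝔼e^{−Z_u/θ} ≤ 2^{−|u|} and Σ_u 2^{−|u|} ≤ S + 1. Therefore

$$\mathbb Ee^{-D(z)/\theta}\le(S+1)\exp(80df_j/\theta).\tag{8}$$

*Upper tail.* Put Z = min_u Z_u and Ψ = ⟨e^{2|Φ|/θ}⟩. By (6) and the independence of the routing cells,

𝔼Ψ ≤ exp(512d²f_j/θ) ≤ 2^{S/100}.

The last inequality holds because d²f_j/θ = d^{j+1+o(1)}, whereas S = d^{j+2−o(1)}.

Jensen's inequality gives ⟨ρ²⟩ ≤ Ψ². Suppose that Ψ ≤ 2^{S/5}, which fails with probability at most 2^{−0.19S}. Then the values ρ > 2^{S/2} contribute at most 1/4 to ⟨ρ⟩. The values ρ < 1/2 contribute at most 1/2. Hence there is an integer i with −1 ≤ i ≤ S/2 for which the set {ρ ≥ 2^i} has density at least 2^{−i}/(8S).

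Let x be an integer with 0 ≤ x ≤ S/8, and put s = i + x + ⌈log₂ 8S⌉ ≤ S. The expected number of seeds with |u| ≤ s and ρ(Y_u) ≥ 2^i is at least 2^x. By Chebyshev's inequality there is such a seed except with probability 2^{−x} + 2^{1−S}. For this seed Z_u ≤ θ(s − i)ln 2 + 2. Consequently

$$\Pr\big(Z>2+\theta\ln(16S\cdot2^x)\big)\le3\cdot2^{-x}.\tag{9}$$

Beyond this range use the seed 0, which gives 𝔼e^{Z/(2θ)} ≤ 𝔼Ψ ≤ 2^{S/100}. By the Cauchy–Schwarz inequality, the event in (9) with x = ⌊S/8⌋ contributes at most 1 to 𝔼e^{Z/(4θ)}. Summing (9) over the smaller x gives

𝔼e^{Z/(4θ)} ≤ O(S)·e^{2/(4θ)}.

The seed that attains Z depends only on Φ and the keys of the block, so (7) applies to it. Together with (8), this proves (6) for the block with the parameters 4θ and 80df_j + 2 + O(θ log S). They do not exceed θ_{j+1} and f_{j+1}. The claim is proved.

A cell has at most 2^{B_j} states, and there are polynomially many cells. Apply (6) conditionally on the keys of the higher levels. With probability at least 1 − 2^{−d}, all cells of levels j > 8 satisfy, in all their states,

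|D_c(z)| ≤ f_j + 2θ_jB_j = d^{j−4+o(1)}.

Together with (5), where μ_c = 0, this gives on every level

$$640d^2\max_{c,z}|D_c(z)|\le P_j.\tag{10}$$

### 4.4. Exclusion of faults

Take the least level at which the circuit evaluating the formula is a command. The top program is this single cell, with empty ports. Its realisation has side O(d³)(16d + 2)^j ≤ n·d^{1+o(1)}. If the formula is satisfiable, every command in the realisation has a state.

Assume (10). We show that for every assignment to the machine program, and every level j, the cells of that level can be given states z_c such that

$$\text{energy}\ \ge\ \sum_cQ_c(z_c)+100P_j\cdot(\text{number of mismatches}).\tag{11}$$

Moreover, the inequality is strict if the assignment violates a hard command.

At level 0, a cell without a violated hard command has its actual state. Give any other cell an arbitrary state. Such a cell pays at least W − 1, which exceeds its Q_c plus the charge for four mismatches.

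Now consider a block of cells of level j with v internal mismatches. If v = 0, it represents a state z, with some seed when j ≥ 8. Its sum of the Q_c is then at least Q(z).

Let v ≥ 1. Call a party spoiled if its row or column contains an internal mismatch. At most v parties are spoiled. The others communicate correctly and have the same word h, since their rows and columns meet.

If v < d, take the state z supplied by Section 4.2. Otherwise take any state z. In both cases price(z) exceeds the actual total price of the block by at most vP_j.

Compare the actual states with the representation of z that uses the seed 0. The block has at most 320d² cells, so (10) gives

Q(z) ≤ ΣQ_c(z_c) + P_j + 2vP_j.

At least 50vP_j of the charge for the internal mismatches remains.

If v ≥ d, this remainder pays the charge 100P_{j+1} = 100dP_j/8 for all four edges of the block. Otherwise consider an adjacent block that also has fewer than d internal mismatches but a different port word. Their port polynomials differ at more than 15d points. At least 13d of the edges between the two blocks are therefore mismatches, and they pay the charge. This proves (11) at level j + 1.

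At the top, (11) says that an assignment violating a hard command has energy strictly greater than some Q(z). That value is attained by another assignment. Hence a ground state violates no hard command. It then represents a state on every level, and the top state is a satisfying assignment. Its bits are held unencoded by parties in F₀ on each level, and so appear on prescribed machine edges. Theorem 6 is proved. ■

## 5. PROOF OF THE MAIN THEOREMS

*Proof of Theorem 2.* We may assume δ ≤ 1/2. Put ℓ = n^{δ/4} and γ′ = δγ/244, so that d^{−30} ≥ ℓ^{−γ/2} for large n. Convert the formula by Theorem 6, then by Theorem 5, and then by Theorem 3. The side of the image is at most O(ℓ)·n·d^{1+o(1)} ≤ n^{1+δ}.

A cell of the precise machine has error above d^{−30} with probability at most (C_α ℓ^{−γ/2})^α. For large α, a union bound makes the probability of any such cell less than N^{−A}/3. The keys are independent of the machine, so Theorem 6 applies.

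Finally replace −∞ by −⌈log N⌉. With probability 1 − N^{−ω(1)}, all noise values have magnitude at most (log N)/4. Replacing a forbidden label by an allowed one then strictly improves any labelling, so the optimal labellings remain the same.

An optimal labelling determines a ground state of the precise machine. By the remark after Theorem 5, this ground state is computed in time 2^{O(ℓ²)}·poly(n) ≤ 2^{n^δ}. ■

*Proof of Theorem 1.* Suppose that such an algorithm exists, with δ ≤ 1/2. Apply Theorem 2 with δ and A + 1. Sample the noise, run the algorithm, decode its answer and test the resulting assignment.

For a satisfiable formula this succeeds with probability at least N^{−A}/2. Polynomially many repetitions decide satisfiability in time 2^{O(n^{1−δ²})}, contrary to the hypothesis. ■

## 6. IMAGE SEGMENTATION AND BINOCULAR STEREOVISION

In the segmentation problem of [1], g(k,k′) is a positive constant for k = k′ and zero otherwise. With three labels, κ is positive on consecutive pairs of the walk

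(0,1), (2,1), (2,0), (1,0), (1,0).

For a reorderable g, a walk of even length preserves the orientation of a pair, whereas this one reverses it. So Theorem 1 applies to segmentation into three or more segments. Two segments give a monotonous problem.

In stereovision, discontinuities of the surface are commonly admitted by taking g(k,k′) = −min(|k − k′|, Δ) with an integer Δ ≥ 1. If the heights include 0, Δ and 2Δ, the same walk exists on them. Theorem 1 then applies, provided that the numbers q_t(k) are left unrestricted, as they are in [1].

## CONCLUSION

For a symmetric rational quality function on the square grid, and under the randomised exponential time hypothesis, sufficiently weak constant noise leaves two possibilities. Either the problem is monotonous after a reordering of the labels, or the exponent 1 in the running time 2^{O(N)} of dynamic programming cannot be lowered. This remains true for algorithms that may answer "I do not know" on all but an inverse polynomial share of the noise.

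The theorem concerns the worst clean image, and the level σ₀ given by the proof is very small. It does not decide whether time 2^{o(N)} is possible, or how hard the problem is when the data consist of noise alone.

## REFERENCES

[1] Schlesinger, M.I., and Flach, B., Analysis of optimal labelling problems and their application to image segmentation and binocular stereovision, 2002.

[2] Schlesinger, D., Exact solution of permuted submodular MinSum problems, in: EMMCVPR, 2007.

[3] Impagliazzo, R., Paturi, R., and Zane, F., Which problems have strongly exponential complexity?, in: J. Comput. Syst. Sci. 63, 2001.

[4] Kolmogorov, V., and Živný, S., The complexity of conservative valued CSPs, in: J. ACM 60, 2013.

[5] Beier, R., and Vöcking, B., Typical properties of winners and losers in discrete optimization, in: SIAM J. Comput. 35, 2006.

[6] Gamarnik, D., Goldberg, D., and Weber, T., Correlation decay in random decision networks, in: Math. Oper. Res. 39, 2014.

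[7] Lang, H., Reddy, A., Sontag, D., and Vijayaraghavan, A., Beyond perturbation stability: LP recovery guarantees for MAP inference on noisy stable instances, in: AISTATS, 2021.

[8] Aizenman, M., and Wehr, J., Rounding effects of quenched randomness on first-order phase transitions, in: Commun. Math. Phys. 130, 1990.

[9] Dario, P., Harel, M., and Peled, R., Quantitative disorder effects in low-dimensional spin systems, arXiv:2101.01711.

[10] Ding, J., and Xia, J., Exponential decay of correlations in the two-dimensional random field Ising model, in: Invent. Math. 224, 2021.

[11] Balasubramanian, S., Davydova, M., Lin, T.-C., and Thorngren, R., A thermally and perturbatively stable classical spin model in two dimensions, arXiv:2610.22548.

[12] Gács, P., Reliable cellular automata with self-organization, in: J. Stat. Phys. 103, 2001.

[13] Gidney, C., and Bergamaschi, T., A constant rate quantum computer on a line, preprint, 2025.

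[14] Ishai, Y., Sahai, A., and Wagner, D., Private circuits: securing hardware against probing attacks, in: CRYPTO, 2003.

[15] Beaver, D., Efficient multiparty protocols using circuit randomization, in: CRYPTO, 1991.

[16] Calderbank, A.R., and Shor, P.W., Good quantum error-correcting codes exist, in: Phys. Rev. A 54, 1996.

[17] Chatterjee, S., Superconcentration and Related Topics, Springer, 2014.

[18] Damgård, I., Ishai, Y., and Krøigaard, M., Perfectly secure multiparty computation and the computational overhead of cryptography, in: EUROCRYPT, 2010.

[19] Li, C.T., and El Gamal, A., Strong functional representation lemma and applications to coding theorems, in: IEEE Trans. Inf. Theory 64, 2018.

[20] Rosenthal, H.P., On the subspaces of L^p (p > 2) spanned by sequences of independent random variables, in: Israel J. Math. 8, 1970.

[21] Hoory, S., Linial, N., and Wigderson, A., Expander graphs and their applications, in: Bull. Amer. Math. Soc. 43, 2006.

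[22] Beneš, V.E., Mathematical Theory of Connecting Networks and Telephone Traffic, Academic Press, 1965.

[23] von zur Gathen, J., and Gerhard, J., Modern Computer Algebra, 3rd ed., Cambridge University Press, 2013.
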